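# What one model check for heterogeneous treatment effect can detect: a boundary for every class of alternatives, sharp to a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of whether a subset of the covariates accounts for all heterogeneity of a treatment effect. Such a test is expected to detect smooth departures at the root-$n$ rate, to respond to oscillating departures, and to withstand a large dimension. We determine which collections of such demands a single test can meet when the covariate distribution is known. To an arbitrary class of bounded departures we attach an energy $\mathcal E(t)$, the minimum of a quadratic form built from their inner products. Consistent detection from $n$ observations requires $\mathcal E(n)\to\infty$, and it is possible as soon as $\mathcal E((1/2-\varepsilon)n)\to\infty$. Neither constant can be improved. No smoothness, convexity, symmetry or bound on the dimension is assumed, and the outcomes need only bounded conditional second moments. The same result holds for every set of signals in Gaussian white noise. Thus the second moment method for minimax testing, with the best prior, never loses more than a factor of two in the sample size needed for consistent detection. For bounded outcomes we also give an explicit statistic, an aggregate over directions, that is optimal up to a universal constant.

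## 1. Introduction

Suppose that each individual has covariates $W=(X,Z)\in\mathbb R^p\times\mathbb R^q$, a binary treatment $D$ and potential outcomes $Y(0),Y(1)$, of which $Y=Y(D)$ is recorded. Write $\pi(W)=E(D\mid W)$ for the propensity score and $\tau(W)=E\{Y(1)-Y(0)\mid W\}$ for the conditional average treatment effect. Two conditions identify $\tau$.

- **Assumption 1 (Unconfoundedness):** $(Y(0),Y(1))\perp D\mid W$.
- **Assumption 2 (Common support):** $0<\pi(W)<1$.

Zhou, Guo and Zhu (2020) posed the problem of checking whether $Z$ can be dropped from $\tau$. We write the hypotheses as

$$
H_0:\ \tau(W)=g(X)\ \text{ for some } g,\qquad
H_1:\ \tau(W)=g(X)+H(W)\ \text{ for some } g \text{ and some } H\in\mathcal H. \tag{1}
$$

The function $g$ is unrestricted. The class $\mathcal H$ lists the departures that we wish to detect, at the sizes at which we wish to detect them. It may be any nonempty set of measurable functions with $|H|\le 1/2$. The class, the dimensions and the distributions may all change with $n$.

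Zhou et al. average a local smoothing statistic over projection directions, following Li, Chiu and Zhu (2019). Their aim is to combine the root-$n$ sensitivity of global smoothing tests, the sensitivity of local smoothing tests to oscillation, and resistance to dimensionality. They establish the first property for a fixed departure in fixed dimension, examine the other two by simulation, and leave diverging dimension open. These aims correspond to particular choices of $\mathcal H$.

- **Example 1 (Low and high frequencies together).** The class is a union of frequency bands, each with its own signal size.
- **Example 2 (An unknown projection).** The class consists of the functions $af(\alpha^\top Z)$, where $\alpha$ ranges over the unit sphere and $q$ diverges.

The general question is: *for which classes $\mathcal H$ does a single test succeed?*

Answers are known for many particular classes. For smoothness classes see Ingster (1993), Spokoiny (1996) and Guerre and Lavergne (2005), and more recently Lundborg et al. (2024) and Sang, Lin and Zhu (2026). In Gaussian white noise there are results for $\ell_p$ bodies and sparse vectors (Baraud, 2002; Ingster and Suslina, 2003), convex cones (Wei, Wainwright and Guntuboyina, 2019), ellipses (Wei and Wainwright, 2020) and various combinatorial families (Arias-Castro et al., 2008; Addario-Berry et al., 2010). For estimation, metric entropy provides a general theory (Birgé, 1983; Yang and Barron, 1999). We know of no counterpart for testing that covers all classes, even in Gaussian white noise.

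Most of the lower bounds in this literature come from one method. A prior is placed on the alternatives and the second moment of the likelihood ratio is bounded. The method appears to be one-sided, because a second moment can be inflated by events that almost never occur. Matching tests have therefore been found separately for each class.

We prove a converse to the method. If the second moment is large for every prior at sample size $t$, then a good test exists at sample size $(2+\varepsilon)t$. A gap of two between the two thresholds is familiar in special models, including orthogonal signals, spiked tensors of high order (Perry, Wein and Bandeira, 2020) and multiplicative chaos with logarithmic kernels (Kahane, 1985). For general chaos kernels, Shamov (2016) showed that polynomial moments of the kernel are necessary for non-degeneracy. Our result is that no detection problem of the form (1), or in Gaussian white noise, has a gap larger than two.

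The proof has two parts. The first treats Gaussian noise and turns the failure of all tests into an exponential tail bound for the inner product of two signals. It uses a case of the Gaussian convexity inequality of Chen (2023), which we prove in the form needed. The second part converts any Gaussian test into a test for (1), with no approximation error depending on the dimension. It rests on the classical correspondence between Gaussian and Poisson chaos expansions (see Janson, 1997; Last and Penrose, 2011).

Section 2 defines the energy and the explicit statistic. Section 3 states the main results, and Section 4 works out the two examples. Section 5 concludes. The proofs are in the Appendix.

## 2. The test statistic construction

Let $\omega=\pi(1-\pi)$ and $U=\{D-\pi(W)\}Y$. For functions $H,H'$ of $W$, define

$$
H^\perp=H-\frac{E(\omega H\mid X)}{E(\omega\mid X)},\qquad
\langle H,H'\rangle=E(\omega H^\perp H'^\perp),\qquad \|H\|^2=\langle H,H\rangle .
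$$

Then $\|H\|^2=\min_g E[\omega\{H(W)-g(X)\}^2]$ is a squared distance from the null. For $H\in\mathcal H$ we have $|H^\perp|\le1$ and $\|H\|^2\le 1/16$.

Assumption 1 gives $E(U\mid W)=\omega\tau$. Hence the score $s_H=UH^\perp(W)$ satisfies

$$
E(s_H)=\langle\tau,H\rangle . \tag{2}
$$

This mean is zero under $H_0$, whatever $g$ is. It equals $\langle H',H\rangle$ when $\tau=g+H'$.

Each score looks in one direction, so we need weights with which to combine them. Define the **energy** and the **critical sample size** of $\mathcal H$ by

$$
\mathcal E(t)=\inf_\nu\iint e^{t\langle H,H'\rangle}\,d\nu(H)\,d\nu(H'),\qquad
t^*=\inf\{t\ge0:\mathcal E(t)\ge2\}. \tag{3}
$$

The first infimum is over finitely supported probability measures on $\mathcal H$. For a finite class it is a convex quadratic program.

**Lemma 1.** *The function $\mathcal E$ is continuous and nondecreasing, $1\le\mathcal E(t)\le e^{t/16}$, and $\mathcal E(\lambda t)\ge\mathcal E(t)^\lambda$ for $\lambda\ge1$. If $t^*<\infty$, there is a finitely supported probability measure $\nu^*$ on $\mathcal H$ such that*

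$$
\iint e^{t^*\langle H,H'\rangle}d\nu^*d\nu^*\le3,\qquad
\int e^{t^*\langle H,H'\rangle}d\nu^*(H')\ge\frac32\quad\text{for every }H\in\mathcal H. \tag{4}
$$

For a finite class, any minimizer in (3) at $t=t^*$ will do. For $n\ge4t^*$, our statistic is

$$
T_n=\int\prod_{i=1}^n\{1+\rho\,U_iH^\perp(W_i)\}\,d\nu^*(H),\qquad \rho=\frac14\sqrt{t^*/n}. \tag{5}
$$

**Remark 1.** Mixtures of products with mean one go back to Robbins (1970). What matters here is the choice of $\nu^*$ and $\rho$. When (5) is expanded, its second-order term is

$$
\rho^2\sum_{i<j}U_iU_j\mathcal B(W_i,W_j),\qquad \mathcal B(w,w')=\int H^\perp(w)H^\perp(w')\,d\nu^*(H).
$$

This is a pairwise statistic of the type used by Zhou et al. (2020). Study 2 illustrates why we keep the higher-order terms.

## 3. Asymptotic properties

We use the following further conditions.

- **Assumption 3 (Sampling):** The observations $(Y_i,D_i,W_i)$, $i\le n$, are independent and identically distributed.
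- **Assumption 4 (Design):** The distribution $Q$ of $(W,D)$ is known.
- **Assumption 5 (Moments):** $E\{Y(d)^2\mid W\}\le1$ for $d=0,1$.

The bound in Assumption 5 fixes the unit of measurement. Assumption 4 is of the model-X type (Candès et al., 2018) and puts no restriction on the form of $Q$. Some information about the design is unavoidable when $g$ is unrestricted; compare Shah and Peters (2020). Section 3.3 allows the propensity score to be estimated.

Let $\mathcal P_0$ and $\mathcal P_1$ be the sets of distributions that satisfy Assumptions 1–5 together with $H_0$ and $H_1$, respectively. The minimax risk over all possibly randomized tests $\psi$ is

$$
R_n(\mathcal H)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0}E_P\psi+\sup_{P\in\mathcal P_1}E_P(1-\psi)\Big\}.
$$

### 3.1 Level and power of the explicit test

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $|Y|\le1$ and $n\ge4t^*$. For every $\alpha\in(0,1)$, the test that rejects when $T_n\ge1/\alpha$ has level $\alpha$. Under every alternative in (1),*

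$$
P(T_n<1/\alpha)\le\frac{256}{\alpha}\exp\Big(-\frac1{80}\sqrt{n/t^*}\Big).
$$

### 3.2 Power study

The next theorem is our main result.

**Theorem 2.** *Under Assumptions 1–5, for every class $\mathcal H$, every $n$ and every $\varepsilon\in(0,1/2)$,*

$$
\frac1{1+\mathcal E(n)}\ \le\ R_n(\mathcal H)\ \le\ 12\,\mathcal E\big((\tfrac12-\varepsilon)n\big)^{-\varepsilon/3}+e^{-n\varepsilon^2/2}. \tag{6}
$$

*Also $R_n(\mathcal H)\ge1-\frac12\sqrt{\mathcal E(n)-1}$. In particular, along any sequence of designs and classes,*

$$
\mathcal E\big((\tfrac12-\varepsilon)n\big)\to\infty\quad\Longrightarrow\quad R_n\to0\quad\Longrightarrow\quad\mathcal E(n)\to\infty. \tag{7}
$$

Both constants in (7) are best possible.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, each of the following occurs for some sequence of designs and classes:*

1. *$\mathcal E((\frac12+\varepsilon)n)\to\infty$ and $R_n\to1$;*
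2. *$\mathcal E((1-\varepsilon)n)\to1$ and $R_n\to0$.*

Theorem 2 is derived from a Gaussian statement of independent interest. Let $A$ be a nonempty subset of a separable Hilbert space. We observe the coordinates of $\theta$ in an orthonormal basis, with independent standard normal errors. Let $R^G(A)$ be the minimax sum of error probabilities for $\theta=0$ against $\theta\in A$. Define $\mathcal E_A$ as in (3).

**Theorem 4.** *For every such $A$ and every $a\in(0,1/2)$,*

$$
\frac1{1+\mathcal E_A(1)}\le R^G(A)\le3\,\mathcal E_A(\tfrac12-a)^{-2a/3}.
$$

The lower bounds in Theorems 2 and 4 are the classical second moment bounds. The upper bounds are the contribution.

Theorem 2 also gives a general formula for minimax separation rates. Let $\mathcal F$ be a class of functions bounded by $1/2$, not all of norm zero, that is closed under multiplication by numbers in $[0,1]$. Put

$$
\mathcal F_r=\{H\in\mathcal F:\|H\|\ge r\},\qquad r_n=\inf\{r>0:t^*(\mathcal F_r)\le n\},
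$$

with $t^*=R_n=0$ for the empty class.

**Corollary 1.** *Under Assumptions 1–5, for every $\mathcal H$ and $n$,*

$$
1-\tfrac12\sqrt{n/t^*}\le R_n(\mathcal H)\quad\text{if }n\le t^*,\qquad\text{and}\qquad R_n(\mathcal H)\le13\cdot2^{-n/(48t^*)} .
$$

*Moreover, for every $\lambda>1$,*

$$
R_n(\mathcal F_{r_n/\lambda})\ge1-\frac1{2\lambda},\qquad R_n(\mathcal F_{\lambda r_n})\le13\cdot2^{-\lambda^2/48}.
$$

Thus $t^*$ is the required sample size and $r_n$ is the minimax separation rate, up to constants that depend only on the desired risk. By Theorem 1, the statistic $T_n$ attains this sample size for bounded outcomes.

### 3.3 Estimated propensity score

Let $\widetilde Q$ be a working distribution of $(W,D)$ with the same null sets as $Q$. Write $\widetilde Q_W$ for its covariate distribution and $\widetilde\omega$ for its weight function.

**Theorem 5.** *Suppose that Assumptions 1–3 and 5 hold, $\varepsilon\in(0,1/4)$, and $\widetilde\omega\,d\widetilde Q_W\ge(1-\varepsilon)\,\omega\,dQ_W$. Let*

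$$
\delta=12\,\mathcal E\big((\tfrac12-2\varepsilon)n\big)^{-\varepsilon/3}+e^{-n\varepsilon^2/2},
$$

*where the energy is computed under the true $Q$, and suppose that $\delta<1$. There is a test, constructed from $\widetilde Q$, $\mathcal H$, $n$ and $\varepsilon$ alone, each of whose error probabilities is at most*

$$
\frac{n\,\mathrm{KL}(Q\,\|\,\widetilde Q)+\log2}{\log(1/\delta)} .
$$

**Remark 2.** Suppose that $Q_W$ is known and that, as in Zhou et al. (2020), $\pi$ follows a parametric model of fixed dimension. Assume that the model is bounded away from zero and one, has a bounded gradient, and admits a root-$n$ consistent estimator. Fitting it on a small fixed fraction of the sample gives $\sup|\hat\pi-\pi|=O_p(n^{-1/2})$. The condition on $\widetilde\omega$ then holds with probability tending to one, and $n\,\mathrm{KL}=O_p(1)$. Applying Theorem 5 to the remaining observations shows that the sufficient condition in (7) is unchanged.

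## 4. Analytic studies

**Study 1 (Low and high frequencies together).** Let $V_j$ be finitely or countably many mutually orthogonal spaces of bounded functions satisfying $H=H^\perp$. Let $V_j$ have dimension $N_j$ and orthonormal basis $\phi_{j1},\dots,\phi_{jN_j}$. We ask for detection at size $r_j>0$ in band $j$:

$$
\mathcal H=\bigcup_j\{H\in V_j:\ \|H\|\ge r_j,\ |H|\le1/2\}.
$$

Assume that $r_jN_j^{-1/2}\sum_k|\phi_{jk}|\le1/2$. For localized bases of Haar type, this asks only that $r_j$ be below a constant. Define

$$
\kappa(t)=\sum_j\frac1{\cosh^{N_j}(tr_j^2/N_j)-1}.
$$

**Corollary 2.** *Under Assumptions 1–5, if $\kappa(n/3)\to0$ then $R_n\to0$. If $R_n\to0$ then $\kappa(n)\to0$.*

Each band therefore has a cost, and the costs add. Take $N_j=2^j$ for $1\le j\le J_n$. The choice $nr_j^2=C_n\sqrt{N_j\log(j+1)}$ is attainable for any $C_n\to\infty$. So one test has root-$n$ sensitivity in every fixed band, while losing only a factor $\{\log(j+1)\}^{1/4}$ in band $j$ against a test designed for that band. On the other hand, $nr_j^2=C_n\sqrt{N_j}$ gives $\kappa(n)\ge J_ne^{-C_n^2/2}$, so this choice requires $C_n^2-2\log J_n\to\infty$. This is the adaptation cost found by Spokoiny (1996). Here it is obtained with no restriction on $N_j$ relative to $n$.

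**Study 2 (An unknown projection).** Let $\pi=1/2$, and let $Z\sim N(0,I_q)$ be independent of $X$. Fix a function $f$ with $|f|\le1/2$ that is not almost everywhere constant. Let $f_1,f_2,\dots$ be its normalized Hermite coefficients, and let $k\ge1$ be the first index with $f_k\ne0$. Take $\mathcal H=\{af(\alpha^\top Z):|\alpha|=1\}$ with $0<a\le1$.

**Corollary 3.** *Up to constants depending only on $f$, we have $t^*\asymp\sqrt q/a^2$ if $k=1$, and $t^*\asymp q/a^2$ if $k\ge2$.*

For comparison, consider any pairwise statistic $\sum_{i\ne j}U_iU_j\mathcal B(W_i,W_j)$. Take the kernel to be symmetric, square integrable, and orthogonal to functions of $X$ in each argument. With outcomes $\pm1$, its null variance is $2n(n-1)\|\mathcal B\|^2$. By the Cauchy–Schwarz inequality, its mean averaged over uniform $\alpha$ is at most

$$
n(n-1)\|\mathcal B\|\,\{E\langle H_\alpha,H_{\alpha'}\rangle^2\}^{1/2}\le Cn^2\|\mathcal B\|\,a^2q^{-k/2}.
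$$

Its signal-to-noise ratio in the worst direction is thus at most $Cna^2q^{-k/2}$. For $k\ge3$ and $q\to\infty$, this tends to zero at sample sizes where $T_n$ already has high power.

## 5. Conclusion

Whether one model check can detect a given collection of departures is governed by a quadratic minimization over their inner products. This determines the sample size for consistent detection within a factor of two, and the factor cannot be reduced. The trade-off between smooth and oscillating alternatives and the cost of a diverging dimension are special cases.

The results have limits. The test attaining the factor two is obtained from a minimax argument, and the explicit statistic has a larger constant. Neither is claimed to be fast to compute. Finally, a covariate distribution that is unknown and nonparametric is not covered by our upper bounds, although the lower bounds continue to apply.

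## Appendix

### A.1 Preliminaries for the proofs

**(1) The Hilbert space.** Let $\mathbb H=\{h\in L^2(\omega\,dQ_W):E(\omega h\mid X)=0\}$. It is separable and contains every $H^\perp$. Assumption 5 gives $|\tau|\le2$ and

$$
E(U^2\mid W)\le\pi(1-\pi)^2+(1-\pi)\pi^2=\omega .
$$

Hence, as positive semidefinite kernels on $\mathbb H$,

$$
\Sigma(h,h'):=E\{U^2h(W)h'(W)\}\ \preceq\ \langle h,h'\rangle . \tag{A.1}
$$

**(2) Ordering of kernels.** If $0\preceq K_1\preceq K_2$, the entrywise powers and entrywise exponentials are ordered in the same way. To see this, expand the entrywise power of $K_1+(K_2-K_1)$ and apply the Schur product theorem.

**(3) A lower bound for the energy.** Let $\mu$ be a probability measure on a bounded subset of $\mathbb H$, and let $e_0=\iint e^{t\langle h,h'\rangle}d\mu\,d\mu$. Suppose that $\int e^{t\langle H,h\rangle}d\mu(h)\ge e_0$ for all $H\in\mathcal H$. Then $\mathcal E(t)\ge e_0$, by the Cauchy–Schwarz inequality for the kernel $e^{t\langle\cdot,\cdot\rangle}$. If $\mu$ is carried by $\{H^\perp:H\in\mathcal H\}$, equality holds, because empirical measures drawn from $\mu$ have expected energy tending to $e_0$.

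**(4) The Gaussian experiment.** Let $\gamma_\theta$ be the law of the Gaussian observation, $E_\theta$ its expectation, and $\Lambda_\theta=d\gamma_\theta/d\gamma_0$. Then

$$
E_\theta(\Lambda_h\Lambda_{h'})=\exp\{\langle h+h',\theta\rangle+\langle h,h'\rangle\}. \tag{A.2}
$$

By the Wiener–Itô expansion (Janson, 1997, Chapters 2–4), there are bounded linear maps $f\mapsto f^{(k)}$ from $L^2(\gamma_0)$ to the symmetric tensors in $\mathbb H^{\otimes k}$, $k\ge0$, such that $\Lambda_h^{(k)}=h^{\otimes k}$.

**(5) Reverse hypercontractivity** (Mossel, Oleszkiewicz and Sen, 2013). On any product probability space, let $\mathcal N_\eta$ be the averaging operator that independently keeps each coordinate with probability $\eta$ and resamples it otherwise. For a positive function $F$ and nonzero exponents $v<u<1$,

$$
\|\mathcal N_\eta F\|_v\ge\|F\|_u\qquad\text{whenever }\eta\le\frac{1-u}{1-v},
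$$

where $\|F\|_u=(EF^u)^{1/u}$. If $EF=1$, Hölder's inequality gives $(E\sqrt F)^2\,EF^2\ge1$. Taking $u=1/2$ and $v=-1$ then yields

$$
E\{1/\mathcal N_{1/4}F\}\le EF^2 . \tag{A.3}
$$

### A.2 Proofs of the main results

Theorems 2 and 4 rest on the following two propositions, which are proved in Section A.3.

**Proposition 1.** *Let $L=\int\Lambda_\theta\,d\nu(\theta)$ for a finitely supported probability measure $\nu$. For every $a\in(0,1)$,*

$$
E_0L^{-a}\le\big(E_0L^{1-a}\big)^{-(1+a)/(1-a)} .
$$

**Proposition 2.** *Under Assumptions 1–5, let $m>0$, $A=\{\sqrt m\,H^\perp:H\in\mathcal H\}$ and $N\sim\mathrm{Poisson}(m)$. There is a test for (1) whose two maximal error probabilities sum to at most $4R^G(A)+P(N>n)$.*

**Proof of Theorem 4.** The set of tests is convex and weak-star compact in $L^\infty(\gamma_0)$. The Bayes risk is affine in the prior, and it is affine and continuous in the test. By the minimax theorem (Fan, 1953), a minimax test exists and

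$$
R^G(A)=\sup_\nu E_0\min(1,L_\nu),\qquad L_\nu=\int\Lambda_\theta\,d\nu(\theta),
$$

where $\nu$ ranges over finitely supported priors on $A$.

For any likelihood ratio $L$, Jensen's inequality under the measure with density $L$ gives

$$
E_0\min(1,L)\ge E_0\frac{L}{1+L}\ge\frac1{1+E_0L^2}. \tag{A.4}
$$

Together with (A.2), this proves the lower bound.

For the upper bound, fix $\nu$ and write $L=L_\nu$ and $\delta=E_0\min(1,L)>0$. Define

$$
\beta(\theta)=E_\theta\min(1,1/L),\qquad G=\{\theta\in\operatorname{supp}\nu:\beta(\theta)\ge\delta/2\}.
$$

Since $\int\beta\,d\nu=\delta$ and $\beta\le1$, we have $\nu(G)\ge\delta/2$. Since $\min(1,1/L)\le L^{-a}$, we also have

$$
E_\theta L^{-a}\ge\delta/2\qquad\text{for all }\theta\in G. \tag{A.5}
$$

We show that $\nu$ conditioned on $G$ has small energy. Fix $\theta\in G$ and $\ell\ge0$, and let

$$
B=\{\theta'\in G:\langle\theta,\theta'\rangle\ge\ell\},\qquad w=\nu(B).
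$$

Suppose that $w>0$, and let $L_B$ be the likelihood ratio of the conditional prior $\nu_B$. We use (A.5) twice.

First, $L_B\le L/w$. Applying (A.5) to the points of $B$ gives

$$
E_0L_B^{1-a}=\int E_{\theta'}L_B^{-a}\,d\nu_B(\theta')\ge w^a\delta/2. \tag{A.6}
$$

Second, translating the observation $\xi$ by $\theta$ multiplies $\Lambda_{\theta'}$ by $e^{\langle\theta,\theta'\rangle}$. Hence $L(\theta+\xi)\ge we^{\ell}L_B(\xi)$. Applying (A.5) to $\theta$, then Proposition 1, and then (A.6), we obtain

$$
\frac\delta2\le w^{-a}e^{-a\ell}E_0L_B^{-a}\le w^{-a}e^{-a\ell}\big(w^a\delta/2\big)^{-(1+a)/(1-a)} .
$$

This says that $(w^a\delta/2)^{2/(1-a)}\le e^{-a\ell}$, or

$$
w\le(2/\delta)^{1/a}e^{-(1-a)\ell/2}.
$$

The last bound is trivial if $w=0$. Put $M=(2/\delta)^{1+1/a}\ge1$. We have shown that, for all $\theta\in G$ and $\ell\ge0$,

$$
\nu_G\{\theta':\langle\theta,\theta'\rangle\ge\ell\}\le Me^{-(1-a)\ell/2}.
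$$

Integrating this tail with $s=1/2-a$ gives

$$
\mathcal E_A(s)\le1+\int_0^\infty se^{s\ell}Me^{-(1-a)\ell/2}\,d\ell=1+\frac{M(1-2a)}a\le\frac Ma .
$$

Therefore $\delta\le2\{a\,\mathcal E_A(s)\}^{-a/(1+a)}$. Now $a^{-a/(1+a)}\le e^{1/e}<3/2$, $a/(1+a)\ge2a/3$ and $\mathcal E_A(s)\ge1$. So $\delta\le3\,\mathcal E_A(s)^{-2a/3}$. Taking the supremum over $\nu$ completes the proof. $\square$

**Proof of Theorem 2.** For the lower bounds, let the potential outcomes take the values $\pm1$ and be independent of $D$ given $W$. Under $P_0$, let their conditional means be zero. Under $P_H$, let

$$
E\{Y(d)\mid W\}=(d-\pi)H^\perp .
$$

This is possible because $|H^\perp|\le1$. Then $P_0\in\mathcal P_0$. Also $P_H\in\mathcal P_1$, since its treatment effect $H^\perp$ differs from $H$ by a function of $X$.

We have $dP_H/dP_0=1+s_H$ and $E_{P_0}(s_Hs_{H'})=\langle H,H'\rangle$. For any prior $\nu$, the likelihood ratio $L$ of the mixture thus satisfies

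$$
E_{P_0}L^2=\iint(1+\langle H,H'\rangle)^n\,d\nu\,d\nu\le\iint e^{n\langle H,H'\rangle}d\nu\,d\nu .
$$

Moreover $R_n\ge E_{P_0}\min(1,L)=1-\frac12E_{P_0}|L-1|$. The two lower bounds follow from (A.4) and from the Cauchy–Schwarz inequality.

For the upper bound, apply Proposition 2 with $m=(1-\varepsilon)n$ and Theorem 4 with $a=\varepsilon/2$. By Lemma 1,

$$
\mathcal E_A(\tfrac12-a)=\mathcal E\big((1-\varepsilon)^2n/2\big)\ge\mathcal E\big((\tfrac12-\varepsilon)n\big).
$$

Chernoff's bound gives $P(N>n)\le e^{-m}(em/n)^n\le e^{-n\varepsilon^2/2}$. This proves (6), and (7) follows. $\square$

**Proof of Lemma 1.** Jensen's inequality and $\iint\langle H,H'\rangle\,d\nu\,d\nu\ge0$ give $\mathcal E\ge1$. Jensen's inequality also gives $\mathcal E(\lambda t)\ge\mathcal E(t)^\lambda$, so $\mathcal E$ is nondecreasing. Since inner products are at most $1/16$, we have $\mathcal E(t+u)\le e^{u/16}\mathcal E(t)$ for $u\ge0$. This proves continuity and the upper bound. In particular, $\mathcal E(t^*)=2$ when $t^*<\infty$.

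Put $M=e^{t^*/16}$ and $\lambda=1/(M+3)$. Choose $\nu^*$ with energy at most $2+\lambda^2$. Fix $H\in\mathcal H$ and let $I$ be the second integral in (4). The measure $(1-\lambda)\nu^*+\lambda\delta_H$ has energy at least 2. Hence

$$
2\le(1-\lambda)^2(2+\lambda^2)+2\lambda I+\lambda^2M\le2-4\lambda+2\lambda I+\lambda^2(M+3),
$$

which gives $I\ge3/2$. $\square$

**Proof of Theorem 1.** We have $|s_H|\le1$ and $\rho\le1/8$, so $T_n>0$. Under $H_0$, (2) gives $ET_n=1$, and Markov's inequality gives the level.

Now let $P$ be an alternative with departure $H$. Write $t=t^*$ and $m(H')=\langle H,H'\rangle$. There is an $\ell\ge1/5$ such that

$$
B=\{H':t\,m(H')\ge\ell\}\quad\text{has}\quad w=\nu^*(B)\ge e^{-2\ell}/4 .
$$

Otherwise the second integral in (4) would be at most $e^{1/5}+e^{-1/5}/4<3/2$.

For $H'\in B$, put $c(H')=1/\{1+\rho m(H')\}\in(0,1]$ and $\tilde s_{H'}=c(H')\{s_{H'}-m(H')\}$. Define

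$$
F_u=\int\prod_{i=1}^n(1+u\,\tilde s_{H',i})\,d\nu^*_B(H').
$$

Since $1+\rho s_{H'}=\{1+\rho m(H')\}(1+\rho\tilde s_{H'})$, we have

$$
T_n\ge w(1+\rho\ell/t)^nF_\rho .
$$

Under $P$, the variables $\tilde s_{H'}$ have mean zero and are bounded by $17/16$. Thus $F_{4\rho}$ is positive with mean one, and $F_\rho=\mathcal N_{1/4}F_{4\rho}$.

By (A.1), the covariance kernel of $\tilde s$ is dominated by $K(H',H'')=c(H')c(H'')\langle H',H''\rangle$. Using preliminary (2), the identity $16n\rho^2=t$ and (4), we get

$$
EF_{4\rho}^2\le\iint(1+16\rho^2K)^n\,d\nu_B^*\,d\nu_B^*\le\iint\big(1+e^{t\langle H',H''\rangle}\big)\,d\nu_B^*\,d\nu_B^*\le\frac4{w^2}.
$$

Since $B$ is nonempty, $\ell/t\le1/16$, and so $\log(1+\rho\ell/t)\ge\rho\ell/(2t)$. Now (A.3) gives

$$
E(1/T_n)\le4w^{-3}e^{-n\rho\ell/(2t)}\le256\exp\big(6\ell-\tfrac18\ell\sqrt{n/t}\big).
$$

If $\sqrt{n/t}\ge96$, the right side is at most $256\exp(-\sqrt{n/t}/80)$, and Markov's inequality proves the claim. If $\sqrt{n/t}<96$, the claimed bound exceeds one. $\square$

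**Proof of Theorem 3.** The examples adapt the orthogonal and moderately sparse cases of Gaussian detection (Ingster and Suslina, 2003). Let $\pi=1/2$, and let the coordinates of $Z$ be independent random signs, independent of $X$. The functions $2Z_j$ are orthonormal.

*Part 1.* Take $q=n$, $nr^2=(2-\varepsilon)\log n$ and $\mathcal H=\{2rZ_j:j\le n\}$. By preliminary (3),

$$
\mathcal E(t)=1+(e^{tr^2}-1)/n .
$$

This diverges at $t=(1/2+\varepsilon)n$, because $(1/2+\varepsilon)(2-\varepsilon)>1$.

In the submodel used for Theorem 2, the uniform prior has likelihood ratio $L=n^{-1}\sum_jL_j$. Here $L_j=\prod_i(1+r\xi_{ij})$, and the $\xi_{ij}=Y_i(2D_i-1)Z_{ij}$ are independent signs under $P_0$. Choose $b\in(1,2)$ with $b(1-\varepsilon/2)<1$. A Taylor expansion gives

$$
EL_1^b=n^{b(b-1)(1-\varepsilon/2)+o(1)} .
$$

For independent centered variables and $1\le b\le2$, von Bahr and Esseen (1965) proved that $E|\sum_j\eta_j|^b\le2\sum_jE|\eta_j|^b$. Hence

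$$
E|L-1|^b\le2n^{1-b}(1+EL_1^b)\to0,
$$

and $R_n\to1$.

*Part 2.* Let $\lambda=\lfloor\log n\rfloor$, $k=\lambda^2$, $J=\lceil\lambda^3/\log\lambda\rceil$ and $m=n-n^{2/3}$. Define $r$ and $b$ by $mr^2=b^2=\log\lambda$. Arrange $kJ$ covariates in $k$ groups of size $J$. Let $\mathcal H$ consist of all functions equal to $2r$ times a sum of $k$ covariates, one from each group. These are bounded by $2rk\to0$. The uniform prior gives

$$
\mathcal E((1-\varepsilon)n)\le\big(1+\lambda^{1-\varepsilon+o(1)}/J\big)^k\to1 .
$$

In the Gaussian problem of Proposition 2, there are $kJ$ relevant coordinates $x_j$. Under each alternative, $k$ of them have mean $b$ and the others have mean zero. The statistic $\sum_j(e^{bx_j-b^2/2}-1)$ has mean zero under the null and mean $k(\lambda-1)$ under every alternative. In both cases its variance is at most $kJ\lambda+k\lambda^3=o(k^2\lambda^2)$. Chebyshev's inequality gives $R^G(A)\to0$. Since $P(N>n)\to0$, Proposition 2 gives $R_n\to0$. $\square$

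**Proof of Theorem 5.** On the linear span of $\mathcal H$, the formula for the norm as a minimum over $g$ gives $\|H\|^2_{\widetilde Q}\ge(1-\varepsilon)\|H\|_Q^2$. By preliminary (2), the energy under $\widetilde Q$ is at least $\mathcal E((1-\varepsilon)t)$. The test from Theorem 2, constructed for $\widetilde Q$, therefore has errors at most $\delta$ under that design.

Given $P$, let $\widetilde P$ have design $\widetilde Q$ and the same conditional distribution of the potential outcomes given $W$. Then $P$ and $\widetilde P$ have the same $\tau$. The divergence between their sample distributions is $n\,\mathrm{KL}(Q\,\|\,\widetilde Q)$. If $B$ is the event that the test errs, the data processing inequality gives

$$
n\,\mathrm{KL}(Q\,\|\,\widetilde Q)\ge P(B)\log(1/\delta)-\log2 . \qquad\square
$$

**Proof of Corollary 1.** If $t^*=\infty$, Lemma 1 forces $\mathcal E\equiv1$, so $R_n=1$. Suppose that $t^*<\infty$. For $n\le t^*$, Lemma 1 gives $\mathcal E(n)\le2^{n/t^*}\le1+n/t^*$, and the lower bound follows from Theorem 2.

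For $n\ge4t^*$, we have $\mathcal E(n/4)\ge2^{n/(4t^*)}$. Use (6) with $\varepsilon=1/4$, together with $t^*\ge16\log2$, to obtain the upper bound. For $n<4t^*$ that bound is trivial.

For the second assertion, $t^*(\mathcal F_r)$ is nonincreasing in $r$. The inclusion $\lambda^{-1}\mathcal F_{\lambda r}\subset\mathcal F_r$ gives $t^*(\mathcal F_r)\ge\lambda^2t^*(\mathcal F_{\lambda r})$ for $\lambda\ge1$. In particular $r_n>0$. Letting the comparison radius approach $r_n$ from each side yields

$$
t^*(\mathcal F_{\lambda r_n})\le n/\lambda^2,\qquad t^*(\mathcal F_{r_n/\lambda})\ge\lambda^2n .
$$

Now apply the first assertion. $\square$

**Proof of Corollary 2.** Let $\mathcal E_j$ be the energy of band $j$. Write a prior as $\sum_jw_j\nu_j$, with $\nu_j$ on band $j$. By orthogonality, its energy minus one is $\sum_jw_j^2\{\text{energy of }\nu_j-1\}$. Minimizing over the $\nu_j$ and the $w_j$ gives

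$$
\frac1{\mathcal E(t)-1}=\sum_j\frac1{\mathcal E_j(t)-1}. \tag{A.7}
$$

Fix $j$, and write $N=N_j$ and $x=tr_j^2$. The uniform prior on the functions $r_jN^{-1/2}\sum_k\pm\phi_{jk}$ shows that $\mathcal E_j(t)\le\cosh^N(x/N)$.

For the reverse bound, let $\zeta$ be uniform on the unit sphere of $\mathbb R^N$. Apply preliminary (3) to the uniform measure on the sphere of radius $r_j$ in $V_j$. Rotation invariance, sign symmetry and Jensen's inequality then give

$$
\mathcal E_j(t)\ge Ee^{x\zeta_1}=E\prod_{k=1}^N\cosh\big(x|\zeta_k|/\sqrt N\big)\ge\cosh^N\big(xE|\zeta_1|/\sqrt N\big)\ge\cosh^N\Big(\frac{3x}{4N}\Big).
$$

The last step uses $\sqrt N\,E|\zeta_1|\ge E|N(0,1)|>3/4$. By (A.7),

$$
\kappa(t)\le\frac1{\mathcal E(t)-1}\le\kappa(3t/4).
$$

Apply (7) with $1/2-\varepsilon=4/9$. $\square$

**Proof of Corollary 3.** Let $K(u)=\sum_{j\ge1}f_j^2u^j$ and $x=ta^2/4$. Let $\zeta$ be uniform on the unit sphere of $\mathbb R^q$. Mehler's formula and preliminary (3) give $\mathcal E(t)=Ee^{xK(\zeta_1)}$. The even moments of $\zeta_1$ are at most those of $N(0,1/q)$. Hence

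$$
Ee^{y\zeta_1}\le e^{y^2/(2q)},\qquad Ee^{y\zeta_1^2}\le(1-2y/q)^{-1/2}\quad(0\le y<q/2).
$$

Since $K(u)\le f_1^2u+K(1)u^2$, the Cauchy–Schwarz inequality gives $\mathcal E(t)<2$ for $x\le c\sqrt q$. If $f_1=0$, it gives the same conclusion for $x\le cq$.

Conversely, preliminary (2) gives $\mathcal E(t)\ge Ee^{xf_1^2\zeta_1}\ge1+x^2f_1^4/(2q)$, which settles the case $k=1$. In general, $K\ge K(1)/2$ on some interval $[u_0,1]$ with $u_0<1$. Covering the sphere by caps gives $P(\zeta_1\ge u_0)\ge e^{-Cq}$. So $\mathcal E(t)\ge2$ for $x\ge C'q$. $\square$

### A.3 Proofs of the propositions

**Proof of Proposition 1.** We may work in the finite-dimensional span of the support of $\nu$. There $\varphi=\log L$ is smooth and convex, and its derivatives of positive order are bounded.

Let $B_t$ be a standard Brownian motion. For a bounded progressively measurable process $u$, put $\xi^u_t=B_t+\int_0^tu_s\,ds$. For $F=b\varphi$ with $b\in\mathbb R$, we use the variational formula of Boué and Dupuis (1998) and Borell (2000):

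$$
\log Ee^{F(B_1)}=\max_uE\Big\{F(\xi_1^u)-\frac12\int_0^1|u_t|^2dt\Big\}. \tag{A.8}
$$

For completeness, we verify it in this setting. The function $\Psi(t,x)=\log Ee^{F(x+B_1-B_t)}$ solves $\partial_t\Psi+\frac12\Delta\Psi=-\frac12|\nabla\Psi|^2$, and $\nabla\Psi$ is bounded and Lipschitz in $x$. By Itô's formula, the expectation on the right of (A.8) equals

$$
\Psi(0,0)-\frac12E\int_0^1|u_t-\nabla\Psi(t,\xi^u_t)|^2dt .
$$

The last term vanishes for the strong solution of $d\xi_t=\nabla\Psi(t,\xi_t)\,dt+dB_t$. This proves (A.8).

Let $u$ and $v$ be maximizers for $F=-a\varphi$ and $F=(1-a)\varphi$, driven by the same Brownian motion. Put $z=(1+a)v-au$. Then $\xi_1^v=(\xi_1^z+a\xi_1^u)/(1+a)$, so convexity gives

$$
\varphi(\xi_1^z)\ge-a\varphi(\xi_1^u)+\frac{1+a}{1-a}\,(1-a)\varphi(\xi_1^v).
$$

Since $a^2+(1+a)(1-a)=1$, the Cauchy–Schwarz inequality gives

$$
|z_t|^2\le|u_t|^2+\frac{1+a}{1-a}|v_t|^2 .
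$$

Using $z$ as the control in (A.8) with $F=\varphi$, we obtain

$$
0=\log E_0L\ge\log E_0L^{-a}+\frac{1+a}{1-a}\log E_0L^{1-a}. \qquad\square
$$

**Proof of Proposition 2.** Extend the sample to an infinite i.i.d. sequence, and draw $N$ independently of it. For $f\in L^2(\gamma_0)$, regard $f^{(k)}$ as a symmetric function of $k$ covariate vectors and define

$$
S(f)=\sum_{k=0}^Nm^{-k/2}\sum_{i_1<\dots<i_k\le N}f^{(k)}(W_{i_1},\dots,W_{i_k})\,U_{i_1}\cdots U_{i_k}.
$$

This is a finite sum, and its definition uses only the known design. It is linear in $f$, and $S(1)=1$.

Fix any $P$ satisfying Assumptions 1–5, and let $\theta=\sqrt m\,\tau^\perp$. We claim that, for every bounded $f$,

$$
E_PS(f)^2\le E_\theta f^2 . \tag{A.9}
$$

For $h\in\mathbb H$, we have $S(\Lambda_h)=\prod_{i\le N}\{1+m^{-1/2}U_ih(W_i)\}$. The identity $Ez^N=e^{m(z-1)}$ and $E(U\mid W)=\omega\tau$ give

$$
E_P\{S(\Lambda_h)S(\Lambda_{h'})\}=\exp\{\langle h+h',\theta\rangle+\Sigma(h,h')\}.
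$$

Compare this with (A.2). By (A.1) and preliminary (2), inequality (A.9) holds for every finite linear combination of the $\Lambda_h$.

These combinations are dense in $L^2(\gamma_0+\gamma_\theta)$. Indeed, if $F$ is orthogonal to all of them, every finite-dimensional marginal of the signed measure $F\,d(\gamma_0+\gamma_\theta)$ has zero Laplace transform, so $F=0$.

Given a bounded $f$, choose such combinations $f_j\to f$ in $L^2(\gamma_0+\gamma_\theta)$. Then $f_j^{(k)}\to f^{(k)}$ in $\mathbb H^{\otimes k}$ for each $k$. Because $E(U^2\mid W)\le\omega$, each summand of $S(f_j)$ converges in $L^2(P)$ to the corresponding summand of $S(f)$. Conditioning on $N$ shows that $S(f_j)\to S(f)$ in probability. Fatou's lemma now proves (A.9).

Finally, let $f\in[0,1]$ be a minimax Gaussian test for $A$. Reject $H_0$ when $N\le n$ and $S(f)>1/2$. This uses at most $n$ observations. Under $H_0$ we have $\theta=0$, so

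$$
P\{S(f)>1/2\}\le4E_0f^2\le4E_0f .
$$

Under $H_1$ we have $\theta\in A$. Applying (A.9) to $1-f$ gives

$$
P\{S(f)\le1/2\}\le4E_PS(1-f)^2\le4E_\theta(1-f).
$$

Adding $P(N>n)$ completes the proof. $\square$
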